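\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Mn}{M$^\natural$}

\begin{document}
\title{Greediness, Uniqueness and Gross Substitutes\\ in Symmetric Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kuniavsky and Smorodinsky (2011) showed that a subset-free congestion game form equates greedy profiles with pure Nash equilibria, for all monotone payoffs, exactly when it is a tree. We study this equivalence in symmetric games with no resources and no given potential. Assume only that a newcomer hurts her own strategy more than any other. We prove that the equivalence holds for all population sizes and all tolls on the strategies if and only if each player earns, up to a term she cannot affect, her marginal contribution to a gross substitutes (\Mn-concave) function. Under an analogous assumption on players who switch strategies, uniqueness alone forces this structure: a game with a fixed population has exactly one pure equilibrium, up to renaming, for almost all tolls if and only if it has an exact M-concave potential. For games with negative externalities and an outside option we obtain a matching characterization of the existence of strong equilibria, under all tolls and all sets of committed players. For affine games with positive, rationally independent equilibrium shares, the equivalence in a single game, at all population sizes, already forces a tree.
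\end{abstract}

\section{Introduction}

In many situations identical agents choose from a common list of options and get in each other's way. Routes, servers and occupations are familiar examples.

A {\em symmetric game} is a triple $G=(N,A,u)$, where $N\ge2$ bounds the number of players and $A$ is a finite set of at least two strategies. We describe a profile, up to renaming of the players, by its vector of counts $x\in\mathbb{Z}_+^A$. Write $|x|=\sum_a x_a$, let $X_n$ be the set of profiles with $|x|=n$, and identify a strategy with its unit vector. For $|x|\le N-1$, the real number $u(a,x)$ is the payoff of a player who chooses $a$ when the others form the profile $x$. Let $v_x\in\R^A$ be the vector $u(\cdot,x)$.

A {\em toll vector} $p\in\R^A$ changes the payoff to $u(a,x)-p_a$. Let $B(x,p)$ be the set of best replies to $x$ under $p$. The {\em pure Nash equilibria} and the {\em greedy profiles} for $n\le N$ players are
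\begin{align*}
NE_n(p)&=\{y\in X_n:\ a\in B(y-a,p)\text{ whenever }y_a>0\},\\
Z_n(p)&=\{x+b:\ x\in Z_{n-1}(p),\ b\in B(x,p)\},\qquad Z_0(p)=\{0\}.
\end{align*}
Greedy players thus arrive one at a time, respond to those already present, and never revise. A statement holds for {\em generic} $p$ if it holds outside finitely many hyperplanes. For generic $p$ there are no ties, so there is one greedy profile. For the same reason, the game in which the players move in sequence with full foresight has one subgame perfect outcome.

We use two ways of saying that players get in each other's way. For $|z|\le N-2$ let
\[
E_z(b,a)=u(b,z)-u(b,z+a)
\]
be the harm that a newcomer on $a$ does to strategy $b$.
\begin{description}
\item[(C1)] A newcomer hurts her own strategy most: $E_z(a,a)>E_z(b,a)$ for all $|z|\le N-2$ and $b\ne a$.
\item[(C2)] A player who switches helps the strategy she leaves most: for all $z\in X_{N-2}$, $a\neq e$ and $d\ne e$,
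\[
u(e,z+a)-u(e,z+e)>u(d,z+a)-u(d,z+e).
\]
\end{description}
Condition (C2) concerns only the ordinary game with $N$ players. Neither condition implies that there is a potential, or even a pure equilibrium.

In a {\em monotone congestion game} the strategies are sets of resources, each resource $r$ has a strictly decreasing payoff function $P_r$, and $u(a,x)=\sum_{r\in a}P_r(\ell_r(x)+1)$, where $\ell_r(x)=\sum_{b\ni r}x_b$. The set system is the {\em form} of the game. In such a game
\begin{equation}\label{eq:cong}
E_z(b,a)=\sum_{r\in a\cap b}\big[P_r(\ell_r(z)+1)-P_r(\ell_r(z)+2)\big].
\end{equation}
Hence (C1) holds if the form is {\em subset-free}, meaning that no strategy contains another, and (C2) holds if every strategy has a resource of its own. A {\em bad configuration} consists of three strategies $a,b,c$ with $a\cap b\not\subseteq c$ and $a\cap c\not\subseteq b$. A subset-free form has none exactly when it is {\em tree representable}, that is, when its strategies are the paths from the root to the leaves of a tree of resources \cite{HL97,HL03}.

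\subsection{Known Results}

Rosenthal \cite{Ros} constructed a potential for congestion games and deduced that they have pure equilibria. An equilibrium is a more convincing prediction when greedy players would reach it, since they need no beliefs about each other and little computation. Fotakis, Kontogiannis and Spirakis \cite{FKS} proved that greedy profiles are equilibria in series-parallel networks. Kuniavsky and Smorodinsky \cite{KS}, using a theorem of Fotakis \cite{Fot}, proved that a subset-free form makes the two sets equal in all monotone games if and only if it is tree representable. They pointed out that the same forms appear in the characterization of strong equilibrium by Holzman and Law-Yone \cite{HL97,HL03}. Groenland and Sch\"afer \cite{GS} added that in generic games on these forms the equilibria are also the subgame perfect outcomes.

Fujishige, Goemans, Harks, Peis and Zenklusen \cite{FGHPZ} observed that on these forms Rosenthal's potential is M-concave in the sense of Murota \cite{Mur}. The variant called \Mn-concavity is the gross substitutes condition of Kelso and Crawford \cite{KC}, with each unit treated as a separate good \cite{FY,Mur16}. Functions of this kind are known to be characterized by the success of greedy maximization under all linear perturbations \cite{DW,DT,FGHPZ,PL}. Those characterizations begin with a function to be maximized, and a general game does not supply one.

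Outside additive congestion games, strong equilibria are known to exist in singleton games with player-specific payoffs \cite{KLW} and in bottleneck games \cite{HKM}. Necessity theorems in other models include those of Kukushkin \cite{Kuk} on aggregation rules that guarantee strong equilibria, of Gopalakrishnan, Marden and Wierman \cite{GMW} on cost sharing rules that guarantee pure equilibria, and of Gul and Stacchetti \cite{GuS} on valuations that guarantee Walrasian equilibria.

\subsection{Our Contribution}

We determine when greediness and equilibrium agree among all symmetric games that satisfy (C1). They agree for all tolls and population sizes exactly in {\em substitutes games}, where payoffs are marginal contributions to an \Mn-concave function, up to a term that does not depend on one's own choice (Theorem \ref{thm:greedy}). The potential is a conclusion of this theorem. The theorem of \cite{KS} follows from it, and the class contains games that no tree represents.

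One might hope that some other rule of behavior accounts for the equilibria of a larger class of games. Under (C2) this is impossible for any rule that generically selects one outcome. Generic existence and uniqueness of pure equilibrium, at a single population size, already force an exact M-concave potential (Theorem \ref{thm:unique}). The proof shows that the regions of tolls supporting the different profiles can tile the space only if they meet as the demand regions of a substitutes function do.

Theorem \ref{thm:strong} explains why \cite{KS} and \cite{HL97} arrive at the same forms. Under (C1) and negative externalities, with an outside option and arbitrary committed players, strong equilibria exist for all tolls exactly when payoffs equal marginal contributions to an \Mn-concave function. In that case a greedy strong equilibrium exists even when players have different tastes. Finally, Theorem \ref{thm:affine} shows that for affine games with positive, rationally independent shares, the tolls need not be varied at all.

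The sufficiency parts use standard tools of discrete convex analysis. The main novelty is in the necessity parts.

Section 2 gives examples. Section 3 defines substitutes games and provides a local test for them. Section 4 states and proves the theorems.

\section{Examples}

The examples show what can go wrong, and that trees are not the only games in which nothing does.

\begin{example}\label{ex:none}
{\em No equilibrium.} Let $N=2$, $A=\{a,b,c\}$, and
\[
u(a,x)=-2x_a-x_b,\qquad u(b,x)=-2x_b,\qquad u(c,x)=-2x_c .
\]
Both (C1) and (C2) hold. For tolls near $(0,\frac13,\frac23)$ the best reply to $a$ is $b$, to $b$ it is $c$, and to $c$ it is $a$. There is no pure equilibrium.
\end{example}

\begin{example}\label{ex:two}
{\em Too many equilibria.} Let $N=2$ and place $a,b,c,d$ on a cycle in this order. A player loses $3$ if her opponent uses the same strategy, $1$ if he uses an adjacent one, and nothing otherwise. Again (C1) and (C2) hold. For tolls near $0$ both $a+c$ and $b+d$ are equilibria, and generically only one of them is greedy.
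\end{example}

\begin{example}\label{ex:jobs}
{\em Equivalence without a tree.} Each of $N\ge3$ workers chooses an occupation $a$, $b$ or $c$. One job, worth $2$, can be done by $a$ or $b$. Another, worth $1$, can be done by $b$ or $c$. Let $V(x)$ be the value of a best matching of the workers in $x$ to the jobs, and let $u(d,x)=V(x+d)-V(x)-x_d$ for $d\in A$. These are the marginal contributions to $V(x)-\sum_d\binom{x_d}{2}$, which is \Mn-concave \cite{Mur16}. By Lemma \ref{lem:greedy} below, greedy profiles and equilibria agree for all tolls. However,
\[
E_0(b,a)-E_0(c,a)=1,\qquad E_a(b,c)-E_a(a,c)=1 .
\]
By \eqref{eq:cong}, a monotone congestion game with these differences has $a\cap b\not\subseteq c$ and $b\cap c\not\subseteq a$. It is therefore not tree representable.
\end{example}

\begin{example}\label{ex:weak}
{\em The conditions are needed.} Let $N=2$ and $A=\{a,b,c\}$, with all payoffs zero except $u(a,c)=1$. For generic $p$ let $f$ be the strategy with the lowest toll. If $f\ne c$, the only equilibrium is $2f$. If $f=c$, the only equilibrium consists of $c$ and the best reply to $c$. In both cases it is the greedy profile, and by taking limits $Z_2(p)\cap NE_2(p)\ne\emptyset$ for all $p$. The game has no exact potential, since it violates \eqref{eq:tri} below. It satisfies (C1) with weak inequalities. So (C1) cannot be made weak in Theorem \ref{thm:greedy}, and (C2) cannot be dropped from Theorem \ref{thm:unique}.
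\end{example}

\section{Substitutes Games}

Consider functions from integer vectors to $\R\cup\{-\infty\}$ that are finite on a nonempty finite set, their domain. Such a function $f$ is {\em M-concave} if for all $x,y$ in the domain and all $a$ with $x_a>y_a$, there is $b$ with $y_b>x_b$ and
\begin{equation}\label{eq:ex}
f(x)+f(y)\le f(x-a+b)+f(y+a-b).
\end{equation}
We use three facts from Murota \cite[Theorems 6.4, 6.13 and 8.17]{Mur}.
\begin{description}
\item[(F1)] A function with domain $X_N$ is M-concave if and only if, for all $z\in X_{N-2}$ and all $a,b,c,d$ with $\{a,b\}\cap\{c,d\}=\emptyset$,
\[
[ab]+[cd]\le\max\{[ac]+[bd],\ [ad]+[bc]\},\qquad\text{where }[ab]=f(z+a+b).
\]
\item[(F2)] M-concavity is preserved by adding a linear function, by restriction to a box that meets the domain, and by the convolution $x\mapsto\max_y\{f(y)+g(x-y)\}$ of two M-concave functions.
\item[(F3)] If $f$ and $g$ are M-concave with the same domain and $y$ maximizes $f+g$, then for some vector $q$ it maximizes both $f(x)-q\cdot x$ and $g(x)+q\cdot x$.
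\end{description}

Let $\Phi$ be a real function on the profiles with $|x|\le N$. Its {\em lift} is the same function written with an extra coordinate $x_*=N-|x|$. The function $\Phi$ is {\em \Mn-concave} if its lift is M-concave. In that case $\Phi_p(x)=\Phi(x)-p\cdot x$ is \Mn-concave too. Taking $a=*$ in \eqref{eq:ex}, we see that whenever $|x|<|y|$ there is $b$ with $y_b>x_b$ and
\begin{equation}\label{eq:aug}
\Phi_p(x)+\Phi_p(y)\le\Phi_p(x+b)+\Phi_p(y-b).
\end{equation}

We call $G$ a {\em substitutes game} if there are an \Mn-concave function $\Phi$ and a function $h$ such that
\begin{equation}\label{eq:rep}
u(a,x)=\Phi(x+a)-\Phi(x)+h(x)\qquad\text{for all $a$ and all $|x|\le N-1$}.
\end{equation}
It is an {\em exact} substitutes game if we can take $h=0$.

\subsection{When is a game a Substitutes Game?}

For $|z|\le N-2$ define the symmetric matrix
\[
H_z(a,b)=\Phi(z+a)+\Phi(z+b)-\Phi(z)-\Phi(z+a+b).
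\]
The following test for functions is known \cite{RGP,HM}. We include its short derivation from (F1).

\begin{lemma}\label{lem:hess}
$\Phi$ is \Mn-concave if and only if, for all $|z|\le N-2$ and all $a,b,c$,
\[
H_z(a,b)\ge0\qquad\text{and}\qquad H_z(a,b)\ge\min\{H_z(a,c),H_z(b,c)\}.
\]
\end{lemma}

\begin{proof}
Write $H=H_z$, and let $H$ be zero when one of its arguments is $*$. For the lift, the inequality in (F1) reads
\[
H(a,b)+H(c,d)\ge\min\{H(a,c)+H(b,d),\ H(a,d)+H(b,c)\}.
\]
The choices $c=d=*$ and $d=*$ give the two conditions, the second being trivial for $c\in\{a,b\}$. Conversely, the two conditions imply that the second holds on all of $A\cup\{*\}$. We may assume that $H(a,c)$ is the largest of the four terms on the right. Then $H(a,b)\ge H(b,c)$ and $H(c,d)\ge H(a,d)$, as required.
\end{proof}

A function $\Phi$ on $X_n$ is a {\em potential} for the $n$-player game if $u(a,x)-u(b,x)=\Phi(x+a)-\Phi(x+b)$ for all $x\in X_{n-1}$ and all $a,b$. Put $\omega_z(a,b)=u(a,z+b)-u(b,z+a)$.

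\begin{lemma}\label{lem:pot}
For $n\ge2$, the $n$-player game has a potential if and only if for all $z\in X_{n-2}$ and all distinct $a,b,c$,
\begin{equation}\label{eq:tri}
\omega_z(a,b)+\omega_z(b,c)+\omega_z(c,a)=0 .
\end{equation}
\end{lemma}

\begin{proof}
The left side is the total gain of the movers along the closed path $z+b+c$, $z+a+b$, $z+a+c$, $z+b+c$, so it vanishes if there is a potential.

Conversely, $\omega_z$ is antisymmetric, so \eqref{eq:tri} also holds with repeated strategies. Let one player move from $a$ to $b$, a second from $c$ to $d$, and then both move back in the same order, while the others stay at $z$. The total gain is
\[
\big[\omega_z(b,c)+\omega_z(c,a)\big]+\big[\omega_z(a,d)+\omega_z(d,b)\big]=\omega_z(b,a)+\omega_z(a,b)=0 .
\]
A finite game in which all such sums vanish has an exact potential on $A^n$, unique up to a constant \cite{MS}. Permuting the players gives another exact potential with the same value at $(a,\dots,a)$, hence the same one. So it depends only on the counts.
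\end{proof}

We can now test a game without knowing that it has a potential. Write $t^+=\max\{t,0\}$.

\begin{lemma}\label{lem:local}
A game that satisfies (C1) is a substitutes game if and only if for all $|z|\le N-2$ and all distinct $a,b,c$,
\begin{equation}\label{eq:L}
E_z(a,b)-E_z(c,b)\le\big(E_z(b,a)-E_z(c,a)\big)^+ .
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that \eqref{eq:rep} holds for some $\Phi$ and $h$. Then $E_z(b,a)=H_z(a,b)+h(z)-h(z+a)$. Thus (C1) says that $H_z(a,a)>H_z(a,b)$ for $b\neq a$, and \eqref{eq:L} says that $H_z(b,c)\ge\min\{H_z(a,b),H_z(a,c)\}$. Subtracting a large multiple of $|x|^2$ from $\Phi$, and adjusting $h$, adds a large constant to every $H_z$. By Lemma \ref{lem:hess} the claim holds for such games.

It remains to deduce a representation \eqref{eq:rep} from \eqref{eq:L}. Put
\[
\alpha=E_z(b,a)-E_z(c,a),\quad \beta=E_z(c,b)-E_z(a,b),\quad \gamma=E_z(a,c)-E_z(b,c).
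\]
Inequality \eqref{eq:L} is $-\beta\le\alpha^+$, and with $a,b$ exchanged it is $\alpha\le(-\beta)^+$. So $\alpha^+=(-\beta)^+$. Cyclically, $\beta^+=(-\gamma)^+$ and $\gamma^+=(-\alpha)^+$. Adding the three equations gives $\alpha+\beta+\gamma=0$, which is \eqref{eq:tri}. Lemma \ref{lem:pot} provides a potential on each $X_n$ with $2\le n\le N$. Together with $\Phi(0)=0$ and $\Phi(a)=u(a,0)$, these give \eqref{eq:rep}.
\end{proof}

\section{Main Results}

\begin{theorem}\label{thm:greedy}
Let $G$ be a symmetric game that satisfies (C1). The following are equivalent.
\begin{enumerate}
\item[(a)] $Z_n(p)\cap NE_n(p)\ne\emptyset$ for all $n\le N$ and all $p$.
\item[(b)] $Z_n(p)=NE_n(p)$ for all $n\le N$ and all $p$.
\item[(c)] $G$ is a substitutes game.
\end{enumerate}
\end{theorem}

The second theorem concerns a single population size.

\begin{theorem}\label{thm:unique}
Let $G$ be a symmetric game that satisfies (C2). The following are equivalent.
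\begin{enumerate}
\item[(a)] $NE_N(p)$ has exactly one element for a dense set of toll vectors $p$.
\item[(b)] The $N$-player game has an M-concave potential.
\item[(c)] The payoffs $u(a,x)$ with $|x|<N-1$ can be redefined so that $Z_N(p)=NE_N(p)$ for all $p$.
\item[(d)] For generic $p$, the set $NE_N(p)$ consists of the subgame perfect outcome of sequential play.
\end{enumerate}
\end{theorem}

For $|z|+n\le N$ let $G(z,n,p)$ be the following game. Some players are committed to the profile $z$. Each of $n$ further players either chooses from $A$, with payoffs $u$ and tolls $p$, or takes an {\em outside option} $o$, which pays $0$ and is not counted in anybody's payoff. A profile is a {\em strong equilibrium} if no nonempty set of these $n$ players has a joint deviation that strictly benefits all its members.

\begin{theorem}\label{thm:strong}
Let $G$ satisfy (C1), and let $E_z(b,a)\ge0$ for all $z,a,b$. The following are equivalent.
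\begin{enumerate}
\item[(a)] Every game $G(z,n,p)$ has a strong equilibrium.
\item[(b)] In every game $G(z,n,p)$ the greedy profiles, the pure Nash equilibria and the strong equilibria coincide.
\item[(c)] $G$ is an exact substitutes game.
\end{enumerate}
Suppose that these hold, and that each player $i$ receives an additional payoff $\theta_i(a)$ for choosing $a$. Then $G(z,n,p)$ still has a strong equilibrium that is greedy for some order of arrival.
\end{theorem}

In the last theorem the tolls are fixed at zero and only the population varies.

\begin{theorem}\label{thm:affine}
Let $v_x=w-Ex$ for all $x\in\mathbb{Z}_+^A$, where the matrix $E$ satisfies $E(a,a)>E(b,a)$ for $b\neq a$. Suppose that exactly one vector $\xi\in\R^A$ with $\sum_a\xi_a=1$ makes $E\xi$ a constant vector, and that its coordinates are positive and linearly independent over $\mathbb{Q}$. Then exactly one of the following holds.
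\begin{enumerate}
\item[(a)] Up to a term $h(x)$, the game is a tree representable monotone congestion game, and $Z_n(0)=NE_n(0)$ for all $n$.
\item[(b)] $Z_n(0)\ne NE_n(0)$ for a set of $n$ of positive lower density.
\end{enumerate}
\end{theorem}

We first prove the sufficiency statements of the first three theorems, then their necessity statements, and finally return to trees.

\subsection{Substitutability is Sufficient}

The lemmas of this subsection use neither (C1) nor (C2).

\begin{lemma}\label{lem:greedy}
In a substitutes game, $Z_n(p)$ and $NE_n(p)$ both equal the set $D_n$ of maximizers of $\Phi_p$ on $X_n$.
\end{lemma}

\begin{proof}
By \eqref{eq:rep}, the best replies to $x$ are the $b$ that maximize $\Phi_p(x+b)$. For any $x\in D_{n-1}$ and $y\in D_n$, inequality \eqref{eq:aug} gives $b$ with $x+b\in D_n$ and $y-b\in D_{n-1}$. So every best reply to a member of $D_{n-1}$ leads into $D_n$, and every member of $D_n$ is reached in this way. By induction $Z_n(p)=D_n$.

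Clearly $D_n\subseteq NE_n(p)$. Let $x\in NE_n(p)$ and let $y\in D_n$ be closest to $x$ in the $\ell_1$ distance. If $y\ne x$, apply \eqref{eq:ex} to $\Phi_p$ on $X_n$. Since $\Phi_p(x-a+b)\le\Phi_p(x)$, we get $y+a-b\in D_n$. This profile is closer to $x$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:spe}
In Theorem \ref{thm:unique}, (b) implies (c) and (d).
\end{lemma}

\begin{proof}
Extend the potential to smaller profiles by $\Phi(x)=\max\{\Phi(y):y\in X_N,\ y\ge x\}$. Consider the potential as a function supported on $x_*=0$. Convolve it with the M-concave function that is zero on the domain $\{(-k,|k|):0\le k_a\le N\text{ for all }a\}$, and restrict the result to nonnegative vectors. This gives the lift of the extension, so the extension is \Mn-concave by (F2). Put $u(a,x)=\Phi(x+a)-\Phi(x)$ for $|x|<N-1$. We obtain a substitutes game, and Lemma \ref{lem:greedy} gives (c).

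For (d), take $p$ such that $\Phi_p$ is injective on $X_N$. Let $y(z)$ maximize $\Phi_p$ among the $y\in X_N$ with $y\ge z$. Then $NE_N(p)=\{y(0)\}$. We show by backward induction that subgame perfect play from $z$ ends at $y=y(z)$.

By the induction hypothesis, choosing $a$ at $z$ leads to $y'=y(z+a)$. If $y'\ne y$, then $y_a=z_a<y'_a$. By \eqref{eq:ex} there is $b$ with $y_b>y'_b\ge z_b$ and
\[
\Phi_p(y')+\Phi_p(y)\le\Phi_p(y'-a+b)+\Phi_p(y+a-b).
\]
Since $y'-a+b\ge z$ and $y+a-b\ge z+a$, this forces $y'=y+a-b$. Choosing $b$ leads to $y$. Both choices leave the player facing $y-b$, so $b$ is better than $a$ by $\Phi_p(y)-\Phi_p(y')>0$. Hence she does not choose $a$.
\end{proof}

\begin{lemma}\label{lem:strong}
In Theorem \ref{thm:strong}, (c) implies (b) and the final assertion.
\end{lemma}

\begin{proof}
Regard $o$ as a strategy. Apart from tolls, the payoffs of $G(z,n,p)$ are the marginal contributions to $x\mapsto\Phi(z+x_A)$, where $x_A$ omits the coordinate $o$. By Lemma \ref{lem:hess} this function is \Mn-concave. It therefore suffices to treat an exact substitutes game with arbitrary tolls, no commitments and no outside option.

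By Lemma \ref{lem:greedy}, for (b) we need only show that every $y\in NE_n(p)$ is strong. Let a coalition move the profile to $y'$. Let $a$ be the original strategy of a member whose original payoff is lowest in the coalition, and put $x=y-a$. By \eqref{eq:aug} there is $b$ with $y'_b>x_b$ and
\[
\Phi_p(y')-\Phi_p(y'-b)\le\Phi_p(x+b)-\Phi_p(x)\le\Phi_p(y)-\Phi_p(x).
\]
All players outside the coalition are counted in $x$, so some member uses $b$ in $y'$. She now earns at most the lowest original payoff in the coalition, and so she does not gain.

For the final assertion, let $(s_1,\dots,s_n)$, with counts $y$, maximize $\Phi_p(y)+\sum_i\theta_i(s_i)$. Regard each $\theta_i$ as an M-concave function on the unit vectors, and let $\Theta$ be their convolution. Then $y$ maximizes $\Phi_p+\Theta$ on $X_n$, and $\Theta(y)=\sum_i\theta_i(s_i)$. By (F2) and (F3) there is $q$ such that $y$ maximizes both $\Phi_{p+q}(x)$ and $\Theta(x)+q\cdot x$ on $X_n$. The first property makes $y$ greedy and strong under the tolls $p+q$. The second implies that each $s_i$ maximizes $\theta_i(a)+q_a$. The payoff of player $i$ is her payoff under the tolls $p+q$ plus this last term. Hence $(s_1,\dots,s_n)$ is strong, and it is greedy when the players arrive along a greedy sequence for $y$.
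\end{proof}

\subsection{Substitutability is Necessary for Greediness}

Let $T_y=\{p:y\in NE_{|y|}(p)\}$. This set is defined by the inequalities
\[
p_a-p_d\le u(a,y-a)-u(d,y-a)\qquad(y_a>0,\ d\ne a).
\]
It is closed, convex, and invariant under adding a constant to all tolls. If two vectors satisfy one of these inequalities, weakly or strictly, then so does their coordinatewise maximum.

\begin{proposition}\label{prop:greedy}
In Theorem \ref{thm:greedy}, (a) implies (c).
\end{proposition}

\begin{proof}
We prove by induction on $n\le N$ that \eqref{eq:L} holds for $|z|\le n-2$. By Lemma \ref{lem:local} this suffices. Let $n\ge2$. For $k<n$ we have $Z_k(p)=NE_k(p)$ for all $p$. This is trivial for $k\le1$, and otherwise it follows from the induction hypothesis and Lemmas \ref{lem:local} and \ref{lem:greedy}.

Condition (C1) says precisely that $v_x$ satisfies all the inequalities of $T_x$ strictly, for every $|x|\le N-1$. We claim that for $x\in X_{n-1}$,
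\begin{equation}\label{eq:step}
p\in T_x\ \text{ and }\ b\in B(x,p)\quad\Longrightarrow\quad p\in T_{x+b}.
\end{equation}
The tolls on the left form a convex set. Its interior is nonempty, as we see by slightly lowering coordinate $b$ of $v_x$. So generic tolls are dense in it. For these tolls $Z_n(p)=\{x+b\}$, and (a) gives $p\in T_{x+b}$. As $T_{x+b}$ is closed, the claim follows.

Fix $z\in X_{n-2}$ and distinct $a,b,c$. Put $x=z+a$, $E=E_z$ and $\kappa=E(b,a)$. Under the tolls $v_z$ the profile $z$ is an equilibrium, hence greedy, and every strategy is a best reply to it. So $x$ is greedy, and $v_z\in T_x$. Therefore $T_x$ contains $p=\max\{v_z-\kappa,\ v_x\}$, whose coordinates are
\[
p_d=u(d,z)-\min\{\kappa,E(d,a)\}.
\]
We have $v_x\le p$ with equality at $b$, so $b\in B(x,p)$. By \eqref{eq:step}, $z+a+b$ is an equilibrium. The player on $a$ does not prefer $c$, which means that
\[
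\min\{\kappa,E(a,a)\}-E(a,b)\ \ge\ \min\{\kappa,E(c,a)\}-E(c,b).
\]
The first minimum is $\kappa$ by (C1), and the inequality becomes \eqref{eq:L}.
\end{proof}

Since (b) implies (a), Theorem \ref{thm:greedy} follows from Lemma \ref{lem:greedy} and Proposition \ref{prop:greedy}.

\subsection{Substitutability is Necessary for Uniqueness}

Throughout this subsection we assume (C2) and statement (a) of Theorem \ref{thm:unique}. The sets $T_y$ with $y\in X_N$ then cover $\R^A$ and have disjoint interiors. Examples \ref{ex:none} and \ref{ex:two} exhibit a gap and an overlap. The difficulty in general is that a gap between the regions of neighboring profiles might be filled by the region of a distant one. We exclude this by studying the corners that any region can have.

Fix $p$. For $y\in NE_N(p)$ write $a\prec_y c$ if $y_a>0$, $c\ne a$ and $c\in B(y-a,p)$. In words, the players on $a$ are indifferent to $c$. Say that $y$ {\em owns} an ordering of $A$ if the ordering lists $a$ before $c$ whenever $a\prec_y c$. A {\em block} is the set of six orderings obtained from one ordering by permuting three consecutive entries.

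\begin{lemma}\label{lem:own}
For every $p$ the following hold.
\begin{enumerate}
\item[(i)] Every ordering of $A$ has exactly one owner.
\item[(ii)] There is no chain $a\prec_y c\prec_y d$, even with $d=a$.
\item[(iii)] An equilibrium that owns an ordering in a block owns six, three or two of them. In the last case its relation on the three entries consists of two pairs, with a common first member or a common second member.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Consider the small vectors $q$ whose coordinates strictly increase along the ordering. For each of them, $NE_N(p+q)$ is the set of owners of the ordering. They form a nonempty open set, so statement (a) applies to one of the vectors $p+q$.

(ii) Put $z=y-a-c$. Since $a\prec_y c$, strategy $c$ is at least as good as $d$ against $z+c$. Since $c\prec_y d$, the two are equally good against $z+a$. Thus $u(c,z+a)-u(c,z+c)\le u(d,z+a)-u(d,z+c)$, contrary to (C2).

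(iii) A pair that involves a strategy outside the three entries is ordered in the same way throughout the block. So only the relation on the three entries matters. By (ii) it is empty, a single pair, or two pairs as described. These allow six, three and two orderings respectively.
\end{proof}

Now fix $z\in X_{N-2}$ and distinct strategies $a,c,e$, and put $x=z+e$. For $b\in\{a,c\}$ and $d\in A$ define
\[
\delta_b(d)=\big[u(e,z+b)-u(e,x)\big]-\big[u(d,z+b)-u(d,x)\big].
\]
Condition (C2), applied to the switch from $e$ to $b$ and to the reverse switch, gives
\begin{equation}\label{eq:delta}
0=\delta_b(e)<\delta_b(d)<\delta_b(b)\qquad\text{for }d\notin\{b,e\}.
\end{equation}

\begin{lemma}\label{lem:delta}
We have $\delta_a(c)=\delta_c(a)$, and $\delta_a(d)\ge\min\{\delta_c(d),\delta_a(c)\}$ for all $d$.
\end{lemma}

\begin{proof}
Let $\lambda$ be the least value of $\min\{\delta_a(d),\delta_c(d)\}$ over those $d$ for which $d\in\{a,c\}$ or $\delta_a(d)\ne\delta_c(d)$. Then $\lambda>0$, and for every $d$ the numbers $\delta_a(d)$ and $\delta_c(d)$ are equal or both at least $\lambda$. It suffices to prove that $\delta_a(c)=\delta_c(a)=\lambda$.

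The tolls
\[
p_d=u(d,x)+(\lambda-\delta_b(d))^+
\]
are the same for $b=a$ and $b=c$. We show that $x+a$ and $x+c$ are equilibria under $p$, and we find all their indifferences.

Let $b\in\{a,c\}$. Under the tolls $v_x$, a player on $b$ in the profile $x+b$ is indifferent among all strategies. A player on $f\ne b$ faces $x-f+b$, and by (C2) her unique best reply is $f$. Likewise, since $x+b=(z+b)+e$, under the tolls $v_{z+b}$ the players on $e$ are indifferent among all strategies and all other players use their unique best replies. Now $p$ is the maximum of $v_x$ and of $v_{z+b}$ plus a constant. Hence $x+b\in NE_N(p)$, and only its players on $b$ and $e$ can be indifferent.

A player on $b$ would earn $-(\lambda-\delta_b(d))^+$ from $d$. A player on $e$ would earn a constant minus $\max\{\lambda,\delta_b(d)\}$. So the relation of $x+b$ consists exactly of the pairs
\begin{equation}\label{eq:rel}
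b\prec d\quad(d\ne b,\ \delta_b(d)\ge\lambda),\qquad\qquad e\prec d\quad(d\ne e,\ \delta_b(d)\le\lambda).
\end{equation}
Below we write only the first three or four entries of an ordering, and keep the others in a fixed order. The written entries include $a,c,e$. By \eqref{eq:rel}, they alone decide whether $x+a$ or $x+c$ is the owner.

Both $\delta_a(c)$ and $\delta_c(a)$ are at least $\lambda$. By \eqref{eq:delta}, both $\delta_a(a)$ and $\delta_c(c)$ exceed $\lambda$. There are two cases to exclude.

\medskip
\noindent{\bf Case 1: exactly one of $\delta_a(c),\delta_c(a)$ equals $\lambda$.} By symmetry assume $\delta_a(c)=\lambda<\delta_c(a)$. On $\{a,c,e\}$ the relation of $x+a$ is $a\prec c$, $e\prec c$, and the relation of $x+c$ is $c\prec a$. In the block that permutes these three initial entries, $x+a$ owns two orderings and $x+c$ owns three others. The owner of the sixth owns no other ordering in the block. This contradicts Lemma \ref{lem:own}(iii).

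\medskip
\noindent{\bf Case 2: both exceed $\lambda$.} Then $\lambda$ is attained at some $d\notin\{a,c,e\}$, and by symmetry we may assume $\delta_a(d)=\lambda<\delta_c(d)$. On $\{a,c,d,e\}$ the relations are
\[
x+a:\quad a\prec c,\ \ a\prec d,\ \ e\prec d;\qquad\qquad x+c:\quad c\prec a,\ \ c\prec d .
\]
Consider the block that permutes $a,c,d$ in the first three places and has $e$ fourth. In it $x+c$ owns exactly $cade$ and $cdae$. By Lemma \ref{lem:own}, the other four orderings belong to two owners with two each. Let $y$ own $acde$. By part (iii), its relation on $\{a,c,d\}$ is either $a\prec c$, $a\prec d$ or $a\prec d$, $c\prec d$. In both cases $a\prec_y d$.

We have $y\ne x+a$, because $x+a$ requires $e$ before $d$. The ordering $aced$ is owned by $x+a$, and so not by $y$. It differs from $acde$ only in the order of $d$ and $e$, so $d\prec_y e$. The chain $a\prec_y d\prec_y e$ contradicts Lemma \ref{lem:own}(ii).
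\end{proof}

\begin{proposition}\label{prop:unique}
In Theorem \ref{thm:unique}, (a) implies (b).
\end{proposition}

\begin{proof}
Expanding the definitions gives
\[
\delta_a(c)-\delta_c(a)=\omega_z(e,a)+\omega_z(a,c)+\omega_z(c,e).
\]
By Lemmas \ref{lem:delta} and \ref{lem:pot} there is a potential $\Phi$ on $X_N$. Write $[ab]=\Phi(z+a+b)$ and $S=[ea]+[ec]+[ed]-[ee]$. Then
\[
\delta_a(d)=S-[ad]-[ce],\qquad \delta_c(d)=S-[cd]-[ae],\qquad \delta_a(c)=S-[ac]-[de].
\]
The inequality of Lemma \ref{lem:delta} becomes
\[
[ad]+[ce]\le\max\{[cd]+[ae],\ [ac]+[de]\},
\]
for all distinct $a,c,e$ and all $d$. This is the condition of (F1) whenever at least one of the two disjoint pairs has distinct members. The remaining condition is $[aa]+[cc]\le2[ac]$. It follows from (C2) with $e=c$ and $d=a$.
\end{proof}

Each of (c) and (d) implies (a), because greedy play and backward induction have one outcome for generic tolls. So Theorem \ref{thm:unique} follows from Lemma \ref{lem:spe} and Proposition \ref{prop:unique}.

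\subsection{Substitutability is Necessary for Strong Equilibrium}

\begin{proposition}\label{prop:strong}
In Theorem \ref{thm:strong}, (a) implies (c).
\end{proposition}

\begin{proof}
Fix $|z|\le N-2$, write $E=E_z$, and consider $G(z,2,p)$ with $p=v_z-\kappa+\pi$, where $\kappa\in\R$ and $\pi\in\R^A$. Measure cost as $\kappa$ minus payoff. Strategy $d$ then costs $\pi_d+E(d,f)$ against $f\in A$ and $\pi_d$ against $o$. The outside option costs $\kappa$. Parameters that we do not specify are taken so large that the corresponding options are strictly dominated, and $\varepsilon>0$ is small.

Suppose that $E(a,b)>E(b,a)$. Take $\pi_a=0$, $\pi_b=\varepsilon$ and $\kappa=E(b,a)+2\varepsilon$. Then $\kappa>\varepsilon$, and by (C1), $\kappa$ is smaller than $E(a,a)$, $E(a,b)$ and $E(b,b)$. The unique best reply to $o$ is $a$, to $a$ it is $b$, and to $b$ it is $o$. There is no equilibrium, contrary to (a). So $E$ is symmetric.

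Suppose next that $E(a,c)<\min\{E(a,b),E(b,c)\}$. By (C1) the three strategies are distinct. Take $\pi_a=2\varepsilon$, $\pi_b=0$ and $\pi_c=E(a,b)-E(a,c)+\varepsilon$. The unique best reply to $a$ is $b$, the unique best reply to $b$ is $a$, and $a$ is better than $c$ against $c$. So $a+b$ is the only equilibrium. Let the player on $a$ move to $c$, and the player on $b$ move to $a$. The cost of the first falls from $E(a,b)+2\varepsilon$ to $E(a,b)+\varepsilon$. The cost of the second falls from $E(a,b)$ to $E(a,c)+2\varepsilon$. This again contradicts (a).

The symmetry of $E_z$ means that $u(a,z)+u(b,z+a)=u(b,z)+u(a,z+b)$. So the sum $\Phi(y)$ of the payoffs that the players of $y$ receive on arrival does not depend on their order. This gives \eqref{eq:rep} with $h=0$ and $H_z=E_z$. By Lemma \ref{lem:hess}, $\Phi$ is \Mn-concave.
\end{proof}

Greedy profiles always exist, so (b) implies (a). Theorem \ref{thm:strong} follows from Lemma \ref{lem:strong} and Proposition \ref{prop:strong}.

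\subsection{When Trees are Necessary}

We first recover the theorem of Kuniavsky and Smorodinsky \cite{KS}. One inclusion turns out to be enough for its necessity part.

\begin{corollary}
On a subset-free tree representable form, $Z_n(0)=NE_n(0)$ in every monotone congestion game. Conversely, a subset-free form is tree representable if $NE_n(0)\subseteq Z_n(0)$ for all $n$ and all monotone congestion games on it.
\end{corollary}

\begin{proof}
Payoffs in a congestion game are the marginal contributions to Rosenthal's potential $\sum_r\sum_{k=1}^{\ell_r(x)}P_r(k)$, and $H_z=E_z$ is given by \eqref{eq:cong}. If there is no bad configuration, the conditions of Lemma \ref{lem:hess} hold, and Lemma \ref{lem:greedy} applies.

For the converse, suppose that the incidence vectors of the strategies are affinely dependent. Then two different profiles of equal size have the same loads $\ell_r$. Choose decreasing values $P_r(k)$, linearly independent over $\mathbb{Q}$, that are positive exactly for $k\le\ell_r$. Both profiles maximize the potential and are equilibria. But there are no ties, so there is only one greedy profile, a contradiction.

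The incidence vectors are therefore affinely independent. Up to a constant, every toll vector then comes from charges on the resources, and these can be absorbed in the functions $P_r$. Equilibria exist, so Theorem \ref{thm:greedy}(a) holds in every monotone game on the form. By Lemma \ref{lem:local} and the symmetry of $E_0$, we get $E_0(b,c)\ge\min\{E_0(a,b),E_0(a,c)\}$. Given a bad configuration, choose one resource in $(a\cap b)\setminus c$ and one in $(a\cap c)\setminus b$. Let $P_r(1)-P_r(2)$ be $1$ for these two and very small for all others. Then the inequality fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:affine}]
Here $E_z=E$ for all $z$. The alternatives exclude each other, and we show that \eqref{eq:L} decides between them.

\medskip
\noindent{\bf Case 1: \eqref{eq:L} holds.} Lemmas \ref{lem:local} and \ref{lem:greedy} give $Z_n(0)=NE_n(0)$ for all $n$. Lemma \ref{lem:local} with $N=2$ also gives $E(b,a)=H(a,b)+g(a)$ for some vector $g$, where $H$ satisfies the conditions of Lemma \ref{lem:hess} and $H(a,a)>H(a,b)$ for $b\ne a$.

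Let $t_1<\dots<t_m$ be the positive values of $H$, and put $t_0=0$. For $j\ge1$, the condition $H(a,b)\ge t_j$ defines an equivalence relation on $\{a:H(a,a)\ge t_j\}$. For each $j$ and each class, create a resource used by the strategies in the class, with payoff $-(t_j-t_{j-1})(k-1)$ when it has $k$ users. The set $\{a\}$ is a class for $t_j=H(a,a)$, and we add $w_a$ to the payoff of that resource. Any two classes are nested or disjoint, so the form is tree representable. The payoff of $a$ against $x$ is $w_a-\sum_bH(a,b)x_b=u(a,x)+g\cdot x$. This proves (a).

\medskip
\noindent{\bf Case 2: \eqref{eq:L} fails.} Let $E^b$ be column $b$ of $E$, and put
\[
K=\{s\in\R^A:\ s_a+E(a,a)\ge s_c+E(c,a)\text{ for all }a,c\},\qquad K_b=\{s\in K:\ s_b=\max_d s_d\}.
\]
A profile $y$ with positive coordinates is an equilibrium exactly when $v_y\in K$. The set $K$ is closed under coordinatewise minima and under adding constants, and $0$ is an interior point.

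Suppose that $K_b-E^b\subseteq K$ for all $b$. Fix distinct $a,b,c$ and put $\kappa=E(b,a)$. From $0\in K_a$ we get $-E^a\in K$, so $s=\min\{\kappa-E^a,0\}$ lies in $K_b$. The inequality of $K$ for the pair $a,c$, applied to $s-E^b$, reads
\[
\kappa-E(a,b)\ge\min\{\kappa,E(c,a)\}-E(c,b).
\]
This is \eqref{eq:L}, a contradiction. So $K_b-E^b\not\subseteq K$ for some $b$. The set $K_b$ is convex with nonempty interior, and $K$ is closed. Hence $U=(\operatorname{int}K_b)\setminus(K+E^b)$ is nonempty, open, and invariant under adding constants.

Because $\xi$ is unique, $\eta\mapsto E\eta$ is a bijection from the vectors with sum zero to $\R^A$ modulo constants. So there is a bounded, nonempty, relatively open set $W$ of such vectors with $w-E\eta\in U$ for $\eta\in W$. Omit one coordinate of $\xi$. The remaining coordinates and $1$ are linearly independent over $\mathbb{Q}$, so by Weyl's theorem \cite{Weyl} the multiples of the shortened vector are equidistributed in the torus. Therefore, for a set of $n$ of positive lower density, $y=n\xi+\eta$ is an integer vector for some $\eta\in W$.

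For large $n$ in this set, $y$ has positive coordinates and $v_y\in U$. Thus $y\in NE_n(0)$ and $b\in B(y,0)$, while $y+b\notin NE_{n+1}(0)$. Either $y$ is not greedy, or $y+b$ is greedy. So the equivalence fails at $n$ or at $n+1$, which proves (b).
\end{proof}

\section{Summary}

Among symmetric games that satisfy (C1), greedy play reproduces the pure equilibria for all tolls and population sizes exactly when payoffs come from a gross substitutes function. Tree representable congestion games are one such family, and occupational choice followed by a matching to jobs is another. Under (C2), the same structure is forced as soon as a pure equilibrium exists and is unique for generic tolls. In these games an equilibrium is reached both by players with no foresight, given suitable payoffs for smaller populations, and generically by players with complete foresight.

Two questions remain open. We do not know whether Theorem \ref{thm:unique} holds when the inequalities in (C2) are weak. We also do not know whether the necessity part of Theorem \ref{thm:strong} holds without committed players.

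\end{document}
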